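\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Sharp Cost of Multiplication with One Hidden Layer,\\ and a Converse to Barron's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to a factor polynomial in $d$, how many neurons one hidden layer needs to approximate $\prod_{i=1}^d x_i$ on $[-k,k]^d$ to a fixed accuracy. For ReLU networks with arbitrary real weights and $1\le k\le\sqrt2$, the answer is $k^{2d}$. For logistic, tanh, softplus and GELU networks with weights up to $2^{\poly(d)}$, it is $\min(k^2,2)^d$ for every $k\ge1$. Thus random sampling is optimal up to $k=\sqrt2$, and beyond this point smooth networks cannot improve on the classical construction with $2^d$ neurons. The main tool is a general structure theorem. After slight smoothing, a bounded ReLU network with $n$ neurons is exponentially close to an affine function plus a sum of $n\cdot\poly(d,\log n)$ plane waves, however large its weights are. This also gives a converse to Barron's theorem for individual functions: the width needed for any periodic Lipschitz target is the square of its approximate Fourier $\ell_1$ norm, up to a change of constant in the accuracy and a factor polynomial in the dimension, the Lipschitz constant and the inverse accuracy.
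\end{abstract}

\section{Introduction}

The product
\begin{align*}
p_d(x_1,\dots,x_d)=\prod_{i=1}^d x_i
\end{align*}
is a standard example of a function that is cheap for deep networks and expensive for shallow ones. A binary tree of small multiplication units approximates it well \citep{poggio2017}. With one hidden layer and a smooth activation, $2^d$ neurons reach every accuracy, and that many are needed to reproduce its Taylor expansion in the model of \citet{lin2017}; see also \citet{rolnick2018}.

\citet{shapira2023} asked what happens at a fixed accuracy $\varepsilon$ on the cube $[-k,k]^d$, and found that the size of the domain is decisive. For $k>1$ he proved an exponential lower bound for ReLU networks of any fixed depth. For one hidden layer, his proof gives roughly $((k+1)/2)^{d/2}$ neurons. For the normalized product he gave a shallow construction with $(d/\varepsilon)^{\OO(\varepsilon^{-3})}$ neurons. These bounds do not identify the true cost on either side of $k=1$. The lower bound also comes from restricting the network to a line, where it measures how badly a piecewise linear function fits the curve $t^d$. It therefore says nothing about smooth activations. We address the quantitative question:

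\begin{quote}
\emph{How many neurons does one hidden layer need in order to multiply $d$ numbers from $[-k,k]$ with error $\varepsilon$?}
\end{quote}

Two strategies compete. One can write $p_d$ as an average of neurons and sample from it, at a cost of about $(k^d/\varepsilon)^2$. With a smooth activation one can instead use the algebraic construction, at a cost of $2^d$. We prove that no other strategy does substantially better than the cheaper of the two.

Our contributions are the following.
\begin{itemize}
\item In Sections~\ref{sec:lower} and~\ref{sec:upper} we prove matching lower and upper bounds.
\begin{theorem}\label{thm:intro}
Fix $\varepsilon\in(0,1/2]$ and $k\ge1$. Up to a factor polynomial in $d$, the least width of a one-hidden-layer network that $\varepsilon$-approximates $p_d$ on $[-k,k]^d$ is
\begin{enumerate}
\item $k^{2d}$ for ReLU networks with arbitrary weights, if $k\le\sqrt2$;
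\item $\min(k^2,2)^d$ for logistic, tanh, softplus and GELU networks with weights at most $2^{d^4}$.
\end{enumerate}
(See Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:exact} for bounds that are uniform in $k$ and $\varepsilon$.)
\end{theorem}
In the second statement, the exponential rate is unchanged for weights as large as $\exp(2^{o(d)})$. No bound on the weights is needed if $k\ge2\sqrt2$.

\item The ReLU lower bound follows from Theorem~\ref{thm:structure}, which shows that \textbf{approximate rank bounds the width from below, with no assumption on the weights}. The loss is polynomial in the dimension and only logarithmic in the width and the accuracy. This is what makes sharp exponents accessible.

\item On $[-1,1]^d$, every monomial of degree $s$ has an $\varepsilon$-approximation with $\widetilde\OO(ds^2/\varepsilon^2)$ neurons (Theorem~\ref{thm:upper}). This is \textbf{polynomial in the dimension, the degree and the inverse accuracy simultaneously}.

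\item In Section~\ref{sec:barron} we show that \textbf{the quadratic dependence on the Fourier norm in Barron's theorem is necessary for every periodic Lipschitz function}.
\end{itemize}

\section{Preliminaries}

\subsection{Feedforward Neural Networks}

Throughout, $K=[-1,1]^d$ and $\|f\|=\sup_K|f|$. A \emph{shallow network} of width $n\ge1$ is an element of
\begin{align*}
\M_n^1(\sigma)=\Big\{\sum_{j=1}^n\nu_j\,\sigma(w_j\cdot x+b_j)\ \Big|\ \nu_j,b_j\in\RR,\ w_j\in\RR^d\Big\}.
\end{align*}
We write $u_+=\relu(u)=\max(u,0)$. More generally, a \emph{ridge sum} of width $n$ is a function $\sum_{j=1}^n\varphi_j(w_j\cdot x)$ with arbitrary continuous $\varphi_j$. Its \emph{height} is $\max_j\|\varphi_j(w_j\cdot x)\|$. If $\sigma$ is Lipschitz and all parameters are at most $W$ in absolute value, the height is polynomial in $d$ and $W$.

Let $H$ be the indicator function of $[0,\infty)$. We call a Lipschitz activation \emph{step-like} if there is a function
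\begin{align*}
S(u)=\alpha_0+\alpha_1\sigma(u)+\alpha_2\sigma(u-1)
\end{align*}
such that $S-H$ is integrable. Such an $S$ is bounded, and it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. We call the activation \emph{smooth step-like} if in addition $\sup|S^{(j)}|\le\exp(Cj^2)$ for all $j\ge1$. ReLU is step-like. The logistic, tanh, softplus and GELU functions are smooth step-like, because in each case $S$ is bounded and analytic in a strip around the real axis.

\subsection{Approximation Complexity}

We say that $f$ $\eta$-approximates $g$ if $\|f-g\|\le\eta$. Since $p_d(kx)=k^dp_d(x)$, error $\varepsilon$ on $[-k,k]^d$ is equivalent to error
\begin{align}\label{eq:eta}
\eta=\varepsilon/k^d
\end{align}
on $K$. We work on $K$ from now on. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in lower bounds and may depend on $\sigma$ in upper bounds.

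An \emph{exponential sum} with $R$ terms is a function $E(x)=\sum_{l=1}^R\beta_le^{\ii\theta_l\cdot x}$ with $\beta_l\in\CC$ and $\theta_l\in\RR^d$. If $\ell$ is affine, then every matrix of the form $\big((\ell+E)(a+b)\big)_{a,b}$ has rank at most $R+2$.

We use one smoothing operator. Given $\delta\in(0,1]$ and an integer $q\ge5$, let $Y\in\delta K$ have independent coordinates, each a sum of $q$ independent uniform variables on $[-\delta/q,\delta/q]$. Put
\begin{align*}
f^\flat(x)=\EE f(x+Y).
\end{align*}
The coordinates of $Y$ are independent and have mean zero, so $p_d^\flat=p_d$. Each coordinate has characteristic function $\psi(u)=\operatorname{sinc}(\delta u/q)^q$, where $\operatorname{sinc}v=\sin v/v$. The function $\operatorname{sinc}$ and all its derivatives are bounded by $1$. Hence the Leibniz rule gives
\begin{align}\label{eq:psi}
|\psi^{(j)}(u)|\le\min\Big(1,\frac{q}{\delta|u|}\Big)^{q-j}\qquad(0\le j\le4).
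\end{align}

\section{Related Work}

\textbf{Approximation of the product function.}
The closest work is that of \citet{shapira2023}, described above. \citet{lin2017} and \citet{rolnick2018} treat the regime in which the error tends to zero at fixed width. \citet{blanchard2020} approximate the product on $[0,1]^d$ efficiently with two hidden layers, by composing a logarithm with an exponential. To our knowledge, the exponential rates in Theorem~\ref{thm:intro} have not been determined before.

\textbf{Approximation by sampling.}
\citet{barron1993} showed that a function whose Fourier transform has first absolute moment $V$ can be approximated in $L^2$ with $\OO(V^2/\eta^2)$ neurons. See \citet{klusowski2018} for the uniform norm. The corresponding lower bounds \citep{makovoz1996,siegel2024} concern the worst function in a norm ball, in fixed dimension. They do not decide whether sampling is optimal for a given target.

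\textbf{Lower bounds and large weights.}
\citet{daniely2017} and \citet{safran2024} prove exponential lower bounds on bounded domains, assuming exponentially bounded weights. \citet{eldan2016} allow arbitrary weights and use a heavy-tailed distribution. Recent work gives separations under Gaussian measure \citep{bortolotto2026}, under product distributions on cubes with unrestricted weights \citep{product2026}, and between adjacent larger depths \citep{safran2026}. These papers design their targets to exhibit a gap between depths. Here the target is prescribed, and the aim is to match an upper bound.

\textbf{Rank methods.}
Communication complexity has been applied to neural networks before, for example by \citet{vardi2021}. We use three known ideas about rank: the bound for perturbed identity matrices \citep{alon2009}, the relation between approximate rank and the Fourier $\ell_1$ norm of XOR functions \citep{lee2009,zhang2014}, and, in Appendix~\ref{app:exact}, the partial derivative matrix \citep{nisan1996}. Lemma~\ref{lem:turan} is an elementary inequality in the tradition of \citet{turan1984}. Similar uses of shift invariance appear in work on Fourier-sparse signals \citep{chen2016,chen2019}. The new step is to use such an inequality to control the cancellation among the neurons of a bounded ReLU network.

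\section{The Sharp Lower Bound for Shallow Networks}\label{sec:lower}

The product contains a large diagonal matrix. For $a,b\in\{\pm\frac12\}^d$, the value $p_d(a+b)$ is $\pm1$ if $a=b$, and it is $0$ otherwise. A plane wave $e^{\ii\theta\cdot(a+b)}$, on the other hand, gives a matrix of rank one. The following standard lemma turns this contrast into a bound with the right dependence on the error.

\begin{lemma}[see \citealp{alon2009}]\label{lem:rank}
Let $M$ be a complex $m\times m$ matrix that differs from the identity by at most $\theta\le1/2$ in each entry. Then $\operatorname{rank}M\ge\frac1{13}\min(m,\theta^{-2})$.
\end{lemma}

\begin{proof}
Cauchy--Schwarz applied to the singular values gives $|\operatorname{tr}M|^2\le\operatorname{rank}(M)\sum_{a,b}|M_{ab}|^2$. Here $|\operatorname{tr}M|\ge m/2$ and $\sum_{a,b}|M_{ab}|^2\le\frac94m+m^2\theta^2$.
\end{proof}

It remains to replace neurons by plane waves. A smoothed neuron has a rapidly convergent Fourier series, which we can truncate. If the height of the network is under control, nothing more is needed.

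\begin{lemma}\label{lem:height}
Let $\delta\in(0,1/10]$ and $\zeta\in(0,1/2]$, and let $f$ be a ridge sum of width $n$ and height at most $h$, where $h\ge2$. Put $q=\lceil C\log(nhd/(\delta\zeta))\rceil$. There is an exponential sum $E$ with $\OO(nqd/\delta)$ terms such that $|f^\flat-E|\le\zeta$ on $(1-\delta)K$.
\end{lemma}

\begin{proof}
Consider one summand $\varphi(w\cdot x)$, normalized so that $\|w\|_1=1$. Let $\hat\varphi_m$ be the Fourier coefficients of $\varphi$ on $[-1,1]$, so $|\hat\varphi_m|\le h$. For $x\in(1-\delta)K$, the variable $w\cdot(x+Y)$ has a bounded density supported in $[-1,1]$. Therefore
\begin{align*}
\EE\varphi(w\cdot(x+Y))=\sum_{m\in\ZZ}\hat\varphi_m\,e^{\ii\pi m\,w\cdot x}\prod_{i=1}^d\psi(\pi mw_i).
\end{align*}
Some $|w_i|$ is at least $1/d$. With $D=\lceil qd/\delta\rceil$, the bound \eqref{eq:psi} shows that the terms with $|m|>D$ sum to at most $2h\sum_{m>D}(D/(\pi m))^q\le2hD\pi^{-q}$ in absolute value. This is at most $\zeta/n$ if $C$ is large enough.
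\end{proof}

With arbitrary weights this argument fails. A bounded network can consist of enormous neurons that almost cancel, and then the individual truncation errors are enormous too. Our main technical result says that for ReLU networks the truncations can be chosen so that their errors also cancel.

\begin{theorem}\label{thm:structure}
Let $\delta\in(0,1/10]$ and $\zeta\in(0,1/2]$, and let $f\in\M_n^1(\relu)$ satisfy $\|f\|\le2$. Put
\begin{align*}
q=\big\lceil C\big(d\log(d/\delta)+\log(n/\zeta)\big)\big\rceil
\end{align*}
for a sufficiently large absolute constant $C$. There are an affine function $\ell$ and an exponential sum $E$ with $\OO(nqd/\delta)$ terms such that $|f^\flat-\ell-E|\le\zeta$ on $(1-5\delta)K$.
\end{theorem}

The proof is in Appendix~\ref{app:structure}.

\textbf{Proof Sketch.}
Move the origin to a point that is away from all $n$ hyperplanes. Up to an affine function, the network becomes $\sum_jc_j(w_j\cdot x-1)_+$. Take a second small cube that no hyperplane meets, and let $J$ be the set of neurons that are active there. The values of the network along rays to this cube bound the function $F(\xi)=\sum_{j\in J}c_je^{\ii\xi\cdot w_j}$ on a narrow double cone. Since $F$ has at most $n$ terms, this bound extends to all of $\RR^d$ with a loss polynomial in $n$. So the coefficients $c_j$, although unbounded, act boundedly on smooth functions of $w_j$. The truncation error of a neuron is such a function, and it is exponentially small.

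\medskip
We can now prove the lower bound.

\begin{theorem}\label{thm:lower}
Let $\eta\in(0,1/2]$ and suppose that $\|f-p_d\|\le\eta$.
\begin{enumerate}
\item If $f\in\M_n^1(\relu)$, then
\begin{align*}
n\ge\frac{c\,\min(\eta^{-2},2^d)}{d^3\log(2d)}.
\end{align*}
\item If $f$ is a ridge sum of width $n$ and height at most $h$, where $h\ge2$, then
\begin{align*}
n\ge\frac{c\,\min(\eta^{-2},2^d)}{d^2(d+\log h)}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
By increasing $\eta$ if necessary, we may assume that $\eta\ge2^{-d/2}$. We may also assume that $\eta\le1/8$ and $n\le2^d$, since otherwise both claims are trivial for small $c$. Put $\delta=1/(10d)$, $\zeta=\eta$ and $\rho=1-5\delta$. Then $\rho^d\ge1/2$.

Apply Theorem~\ref{thm:structure} in the first case, with $q=\OO(d\log(2d))$. Apply Lemma~\ref{lem:height} in the second case, with $q=\OO(d+\log h)$. Since $p_d^\flat=p_d$, in both cases we obtain an affine $\ell$ and an exponential sum $E$ with $\OO(nqd^2)$ terms such that
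\begin{align*}
|p_d-\ell-E|\le2\eta\qquad\text{on }\rho K.
\end{align*}
Let $M_{ab}=(\ell+E)(a+b)/p_d(2a)$ for $a,b\in\{\pm\rho/2\}^d$. This matrix has rank $\OO(nqd^2)$. We have $|p_d(2a)|=\rho^d\ge1/2$, and $p_d(a+b)=0$ whenever $a\ne b$. So $M$ differs from the $2^d\times2^d$ identity matrix by at most $4\eta$ in each entry. Lemma~\ref{lem:rank} gives $nqd^2\ge c\min(\eta^{-2},2^d)$.
\end{proof}

\subsection*{Discussion}

On any line segment in $K$, the product has an $\eta$-approximation with $\OO(d\,\eta^{-1/2})$ linear pieces. Counting pieces along a line therefore cannot give more than about $k^{d/2}$. For $k\le\sqrt2$, Theorem~\ref{thm:lower} gives the fourth power of this quantity. The obstruction is the number of vertices of the cube that the network must tell apart, which is why it also applies to smooth activations.

Theorem~\ref{thm:structure} does not refer to the product. For any bounded Lipschitz target $g$, it converts a lower bound on the approximate rank of the matrix $g(a+b)$ into a lower bound on the width.

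\section{Optimal Approximation of Monomials Using Shallow Networks}\label{sec:upper}

We first record a version of Barron's sampling argument \citep{barron1993}.

\begin{lemma}\label{lem:sampling}
Let $\sigma$ be step-like, let $\eta\in(0,1/2]$, and let $V,\Omega\ge2$. Let $g=\sum_l\beta_le^{\ii\theta_l\cdot x}$ be a real-valued exponential sum with
\begin{align*}
\sum_l|\beta_l|(1+\|\theta_l\|_1)\le V,\qquad\max_l\|\theta_l\|_1\le\Omega.
\end{align*}
Then $g$ is $\eta$-approximated by a shallow network of width $\OO(dV^2\eta^{-2}\log(V\Omega/\eta))$ with weights polynomial in $V\Omega/\eta$.
\end{lemma}

\begin{proof}
Taking real parts, write $g=\sum_l|\beta_l|\cos(\theta_l\cdot x+\phi_l)$. For $|u|\le s$ we have
\begin{align*}
\cos(u+\phi)=\cos(\phi-s)-\int_{-s}^s\sin(t+\phi)H(u-t)\,dt.
\end{align*}
We use this with $s=\|\theta_l\|_1$ in each term. It shows that on $K$ the function $g$ is a constant plus $\int H(\theta\cdot x-t)\,d\mu(\theta,t)$, where the signed measure $\mu$ has total variation at most $2V$. Replacing $H(u)$ by $S(\Lambda u)$ changes the integral by at most $V\|S-H\|_{L^1}/\Lambda$. For $\Lambda=CV/\eta$ this is at most $\eta/3$.

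The new integral is the expectation of a random function $\pm\|\mu\|\,S(\Lambda(\theta\cdot x-t))$. This function is bounded by $CV$ and is $CV\Lambda\Omega$-Lipschitz for the norm $\|\cdot\|_\infty$. Take a grid in $K$ of mesh $c\eta/(V\Lambda\Omega)$. By Hoeffding's inequality and a union bound, some average of $\OO(dV^2\eta^{-2}\log(V\Omega/\eta))$ samples is within $\eta/3$ of the expectation at every grid point. By the Lipschitz bound it is within $2\eta/3$ on all of $K$. Each sample costs two neurons, and the constant term costs one.
\end{proof}

A product of $d$ functions usually has a Fourier norm that is exponential in $d$. To match the lower bound, each factor must have norm exactly one. The triangle wave has this property, a fact familiar from a classical proof of Bernstein's inequality \citep[Chapter~11]{boas1954}.

\begin{theorem}\label{thm:upper}
Let $\sigma$ be step-like and $\eta\in(0,1/2]$. Every monomial of degree $s\ge1$ in $d$ variables is $\eta$-approximated on $K$ by a shallow network of width
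\begin{align*}
\OO\big(d\,s^2\,\eta^{-2}\log^3(s/\eta)\big)
\end{align*}
with weights polynomial in $s/\eta$.
\end{theorem}

\begin{proof}
The Fourier series of the triangle wave gives, for $|u|\le1$,
\begin{align*}
u=\sum_{m\ge1\text{ odd}}(-1)^{(m-1)/2}\frac{8}{\pi^2m^2}\sin\frac{\pi mu}{2},
\qquad\sum_{m\ge1\text{ odd}}\frac8{\pi^2m^2}=1.
\end{align*}
Let $\tau$ be the partial sum over $m\le T=\lceil2s/\eta\rceil$. On $[-1,1]$ we have $|\tau|\le1$ and $|\tau(u)-u|\le1/T$. Hence $g=\tau(x_{i_1})\cdots\tau(x_{i_s})$ is within $s/T\le\eta/2$ of the monomial $x_{i_1}\cdots x_{i_s}$. Expanding $g$ gives an exponential sum with $\sum_l|\beta_l|\le1$, with $\|\theta_l\|_1\le2sT$, and with
\begin{align*}
\sum_l|\beta_l|\,\|\theta_l\|_1\le s\sum_{m\le T}\frac{8}{\pi^2m^2}\cdot\frac{\pi m}2=\OO(s\log T).
\end{align*}
Apply Lemma~\ref{lem:sampling} with accuracy $\eta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
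Substitute \eqref{eq:eta}. For fixed $k$ and $\varepsilon$ we have $\log(1/\eta)=\OO(d)$, and the rescaling changes each weight by a factor of at most $k^d$. Theorem~\ref{thm:lower} gives both lower bounds, with $\log h=\OO(d^4)$ in the second case. Theorem~\ref{thm:upper} gives width $k^{2d}\poly(d)$ with weights $2^{\OO(d)}$. For the smooth activations, Theorem~\ref{thm:exact} in Appendix~\ref{app:exact} gives width $2^{d+1}$ with weights $2^{\OO(d^3)}$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} also allow $k$ to depend on $d$. At fixed accuracy, shallow ReLU networks of polynomial width exist if and only if $k\le1+\OO(\log d/d)$.

\section{A Converse to Barron's Theorem}\label{sec:barron}

The product shows that the factor $\eta^{-2}$ in Lemma~\ref{lem:sampling} can be necessary for a specific function, down to exponentially small $\eta$. We now show that the square of the Fourier norm is necessary for every function in a large class.

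Call a function on $\RR^d$ \emph{periodic} if it has period $1/2$ in each coordinate. For a continuous periodic $g$, let
\begin{align*}
A_\varepsilon(g)=\inf\Big\{\sum_{m\in\ZZ^d}|\hat u(m)|\ \Big|\ u\text{ is continuous and periodic, }\|u-g\|\le\varepsilon\Big\}.
\end{align*}
Let $N_\varepsilon(g)$ be the least width of a shallow ReLU network, with arbitrary weights, that $\varepsilon$-approximates $g$ on $K$.

\begin{theorem}\label{thm:barron}
Let $g:\RR^d\to[-1,1]$ be periodic and $L$-Lipschitz for $\|\cdot\|_\infty$, where $L\ge1$, and let $\varepsilon\in(0,1/2]$. With $P=(dL/\varepsilon)^C$ for an absolute constant $C$,
\begin{align*}
\frac{A_{2\varepsilon}(g)^2}{P}\le N_\varepsilon(g)\le P\,\big(1+A_{\varepsilon/4}(g)\big)^2.
\end{align*}
\end{theorem}

\begin{proof}
The Fej\'er kernel of order $T$ has first absolute moment $\OO(T^{-1/2})$. So for some $T=\OO((dL/\varepsilon)^2)$, convolution with the $d$-fold product of this kernel changes $g$ by at most $\varepsilon/4$. In particular $A_{\varepsilon/4}(g)\le(2T+1)^d$.

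Take a real $u$ with $\|u-g\|\le\varepsilon/4$ and $\sum|\hat u(m)|\le1+A_{\varepsilon/4}(g)$. Its Fej\'er mean is within $\varepsilon/2$ of $g$, has no larger Fourier norm, and has frequencies of $\ell_1$ norm $\OO(dT)$. Lemma~\ref{lem:sampling} gives the upper bound. It also shows that $\log N_\varepsilon(g)$ is at most polynomial in $dL/\varepsilon$.

For the lower bound, apply Theorem~\ref{thm:structure} to an optimal network, with $\delta=\varepsilon/(10L)$ and $\zeta=\varepsilon/2$. Since $|g^\flat-g|\le L\delta$, we get $|g-\ell-E|\le2\varepsilon$ on $\frac12K$. Identify $G=[0,\frac12)^d$ with a torus, with addition $\oplus$ and the uniform probability measure. The kernel $M(a,b)=(\ell+E)(a-b)$ on $G\times G$ satisfies $|M|\le2$ and has rank
\begin{align*}
R\le N_\varepsilon(g)\cdot\poly(dL/\varepsilon).
\end{align*}
As an operator on $L^2(G)$ it therefore has trace norm at most $2\sqrt R$.

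Put $u(x)=\int_GM(x\oplus b,b)\,db$. By the periodicity of $g$ we have $|u-g|\le2\varepsilon$. The Fourier coefficients of $u$ are the diagonal entries of the operator in the Fourier basis, so $\sum_m|\hat u(m)|\le2\sqrt R$. In particular $u$ agrees almost everywhere with a continuous function. Hence $A_{2\varepsilon}(g)^2\le4R$.
\end{proof}

\section{Conclusion}

\textbf{The cost of multiplication.}
For the standard smooth activations, the cost of the product changes behavior twice. It is polynomial for $k\le1$, about $k^{2d}$ for $1<k\le\sqrt2$, and about $2^d$ for larger $k$. ReLU networks have the same cost in the first two ranges, whatever their weights. A shallow network can multiply to any inverse polynomial relative accuracy at polynomial cost. The exponential cost for $k>1$ arises because a fixed absolute error is an exponentially small relative error.

\textbf{What remains open.}
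For ReLU networks and $k>\sqrt2$, our lower bound of $2^d/\poly(d)$ still holds, but we do not determine the optimal rate. That rate must grow with $k$, by the argument of \citet{shapira2023}. For general activations and $1<k<2\sqrt2$, we do not know whether the dependence on the height in Theorem~\ref{thm:lower} can be removed.

\appendix

\section{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

\subsection{Normalizing the Network}

Put $r=\delta/(8nd)$. Given at most $n$ hyperplanes, call a point $p$ \emph{clear} if the cube $p+rK$ meets none of them.

\begin{lemma}\label{lem:clear}
Every translate of $\frac\delta4K$ contains a clear point.
\end{lemma}

\begin{proof}
Choose $p$ uniformly in the translate. Write a hyperplane as $\{w\cdot x=t\}$ with $\|w\|_1=1$. It meets $p+rK$ exactly when $|w\cdot p-t|\le r$. Some $|w_i|$ is at least $1/d$, and conditioning on the other coordinates bounds the probability of this event by $2rd/(\delta/2)=1/(2n)$. Now take a union bound.
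\end{proof}

Choose $p_0\in\frac\delta4K$ that is clear for the hyperplanes of the nonconstant neurons of $f$. Let $\ell_0$ be the affine function that agrees with $f$ on $p_0+rK$, and put $g(x)=(f-\ell_0)(p_0+x)$. For the neurons that are active at $p_0$ we use $u_+-u=(-u)_+$. After rescaling each neuron, we obtain
\begin{align}\label{eq:normal}
g(x)=\sum_jc_j(w_j\cdot x-1)_+,\qquad\|w_j\|_1<1/r,
\end{align}
with at most $n$ terms. The bound on $w_j$ holds because no hyperplane meets $rK$. Since $|\ell_0|\le2$ on $p_0+rK$, the gradient of $\ell_0$ has $\ell_1$ norm at most $2/r$. Hence
\begin{align}\label{eq:gbound}
|g|\le4+2/r\le6/r\qquad\text{on }(1-\delta)K.
\end{align}
It suffices to approximate $g^\flat$ on $(1-4\delta)K$, because this set contains $(1-5\delta)K-p_0$. From now on, ``clear'' refers to the hyperplanes $\{w_j\cdot x=1\}$.

\subsection{Controlling the Cancellation}

\begin{lemma}\label{lem:turan}
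Let $z_1,\dots,z_n$ be nonzero complex numbers and let $a_m=\sum_{j=1}^nb_jz_j^m$ for $m\in\ZZ$. Then
\begin{align*}
|a_0|\le\sqrt{2n}\max_{0<|m|<2n}|a_m|.
\end{align*}
\end{lemma}

\begin{proof}
Let $W\subset\CC^{2n}$ be spanned by the vectors $(z_j^m)_{m=1}^{2n}$. The orthogonal projection onto $W$ has trace at most $n$, so one of its diagonal entries, say the $t$-th, is at most $1/2$. Thus $|v_t|^2\le\frac12\|v\|_2^2$ for all $v\in W$. Equivalently, $|v_t|^2\le\sum_{m\ne t}|v_m|^2$. Apply this to the vector $v_m=a_{m-t}$, which lies in $W$.
\end{proof}

\begin{lemma}\label{lem:fourier}
Let $p$ be a clear point with $p+rK\subset(1-\delta)K$, and let $J=\{j\mid w_j\cdot p>1\}$. With $B=(nd/\delta)^C$, the function $F(\xi)=\sum_{j\in J}c_je^{\ii\xi\cdot w_j}$ satisfies
\begin{align*}
|F(\xi)|\le B(1+\|\xi\|_\infty)^2\qquad\text{for all }\xi\in\RR^d.
\end{align*}
\end{lemma}

\begin{proof}
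Fix $x\in p+\frac r2K$ and define
\begin{align*}
\phi(u)=\sum_{j\in J}c_j(w_j\cdot x-u)_+.
\end{align*}
For $j\notin J$ we have $w_j\cdot x<1$. So $\phi(u)=u\,g(x/u)$ for all $u\ge1$. By \eqref{eq:normal}, $\phi$ vanishes for $u\ge1/r$. By \eqref{eq:gbound}, $|\phi|\le6/r^2$ on $[1,\infty)$.

The point $(1-\frac r2)x$ lies in $p+rK$, so $w_j\cdot x>1+\frac r2$ for every $j\in J$. Thus $\phi$ is affine on $[1,1+\frac r2]$, and $|\phi'(1)|\le24/r^3$. The second derivative of $\phi$ is the measure with mass $c_j$ at $w_j\cdot x$ for each $j\in J$. Integrating by parts twice, we get for every real $\omega$
\begin{align*}
F(\omega x)=-e^{\ii\omega}\phi'(1)+\ii\omega e^{\ii\omega}\phi(1)-\omega^2\int_1^{1/r}e^{\ii\omega u}\phi(u)\,du.
\end{align*}
Consequently
\begin{align}\label{eq:cone}
|F(\omega x)|\le24\,r^{-3}(1+|\omega|)^2\qquad\big(\omega\in\RR,\ x\in p+\tfrac r2K\big).
\end{align}

Now let $\xi$ be arbitrary and put $\Lambda=1+2\|\xi\|_\infty/r$. For each integer $m\ne0$ we can write
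\begin{align*}
\xi+m\Lambda p=m\Lambda\Big(p+\frac{\xi}{m\Lambda}\Big),
\end{align*}
and the point in parentheses lies in $p+\frac r2K$. The sequence $a_m=F(\xi+m\Lambda p)$ has the form required in Lemma~\ref{lem:turan}. That lemma and \eqref{eq:cone} give $|F(\xi)|\le24\sqrt{2n}\,r^{-3}(1+2n\Lambda)^2$.
\end{proof}

For a function of the form $\chi(w)=\int e^{\ii\xi\cdot w}\,d\nu(\xi)$, define
\begin{align*}
\|\chi\|_*=\int(1+\|\xi\|_\infty)^2\,d|\nu|(\xi).
\end{align*}
Integrating the bound of Lemma~\ref{lem:fourier} against $\nu$ gives
\begin{align}\label{eq:test}
\Big|\sum_{j\in J}c_j\chi(w_j)\Big|\le B\,\|\chi\|_*.
\end{align}
We need two properties of this norm. First, $\|\chi\chi'\|_*\le\|\chi\|_*\|\chi'\|_*$ for any two functions $\chi,\chi'$, because $1+\|\xi+\xi'\|_\infty\le(1+\|\xi\|_\infty)(1+\|\xi'\|_\infty)$. Second, suppose that $\chi$ is a smooth function of one coordinate, supported in an interval of length at most $2$. Four integrations by parts in its Fourier transform give
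\begin{align}\label{eq:onedim}
\|\chi\|_*\le C\max_{0\le j\le4}\sup|\chi^{(j)}|.
\end{align}

\subsection{Localizing in Weight Space}

Fix a smooth $\beta\ge0$ that is supported in $[-1,1]$ and satisfies $\sum_{m\in\ZZ}\beta(u-m)=1$. Put $\gamma=\delta/(4d)$. For $z\in\ZZ^d$ define
\begin{align*}
\chi_z(w)=\prod_{i=1}^d\beta(w_i/\gamma-z_i),\qquad
g_z(x)=\sum_jc_j\chi_z(w_j)(w_j\cdot x-1)_+,\qquad s_z=\|\gamma z\|_1.
\end{align*}
Then $g=\sum_zg_z$. On the support of $\chi_z$ we have $\|w-\gamma z\|_\infty\le\gamma$, and hence $\|w-\gamma z\|_1\le\delta/4$. If $(1-3\delta)s_z\le1-\delta/4$, then $g_z$ vanishes on $(1-3\delta)K$, so $g_z^\flat$ vanishes on $(1-4\delta)K$.

Call $z$ \emph{relevant} if $(1-3\delta)s_z>1-\delta/4$ and $\chi_z(w_j)\ne0$ for some $j$. There are at most $n2^d$ relevant indices, and each satisfies $1<s_z\le2/r$.

\begin{lemma}\label{lem:local}
If $z$ is relevant and $\chi$ is smooth, then $\big|\sum_jc_j\chi_z(w_j)\chi(w_j)\big|\le B\,\|\chi_z\chi\|_*$.
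\end{lemma}

\begin{proof}
Let $v\in\{\pm1\}^d$ satisfy $v\cdot z=\|z\|_1$. By Lemma~\ref{lem:clear} there is a clear point $p\in(1-\frac32\delta)v+\frac\delta4K$. Since $r\le\delta/8$, we have $p+rK\subset(1-\delta)K$. Every $w$ in the support of $\chi_z$ satisfies
\begin{align*}
w\cdot p\ge(1-2\delta)s_z-\frac\delta4>(1+\delta)\Big(1-\frac\delta4\Big)-\frac\delta4>1.
\end{align*}
So all nonzero terms of the sum belong to the set $J$ determined by $p$, and \eqref{eq:test} applies.
\end{proof}

\subsection{Truncating to Plane Waves}

For a relevant $z$, let $U_z$ be the power of two in $[4s_z,8s_z)$. Then $|w\cdot x-1|\le U_z$ for all $x\in K$ and all $w$ in the support of $\chi_z$. On $[-U_z,U_z]$, the function $|u|/2$ has an absolutely convergent Fourier series. So on this interval
\begin{align*}
u_+=\frac u2+\sum_{m\in\ZZ}\alpha_{z,m}\,e^{\ii\lambda u},\qquad\lambda=\lambda_{z,m}=\frac{\pi m}{U_z},\qquad|\alpha_{z,m}|\le U_z\le\frac{16}r.
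\end{align*}
It follows that on $(1-4\delta)K$ the function $g^\flat$ is an affine function plus
\begin{align*}
\sum_{z\text{ relevant}}\ \sum_{m\in\ZZ}\alpha_{z,m}T_{z,m}(x),\qquad
T_{z,m}(x)=\sum_jc_j\,\chi_z(w_j)\,e^{\ii\lambda(w_j\cdot x-1)}\prod_{i=1}^d\psi(\lambda w_{j,i}).
\end{align*}
Put $D=\lceil12qd/\delta\rceil$, and let $E$ be the part of this sum with $|m|\le D$.

\textbf{The number of terms.}
Fix $j$. For the relevant $z$ with $\chi_z(w_j)\ne0$, the numbers $s_z$ exceed $1$ and lie within $\delta/4$ of $\|w_j\|_1$. Thus $U_z$ takes at most two values on these indices. Neuron $j$ therefore contributes at most $2(2D+1)$ distinct frequencies $\lambda w_j$. After equal frequencies are collected, $E$ has $\OO(nqd/\delta)$ terms.

\textbf{The error.}
Let $|m|>D$. Then $|\lambda|\le|m|$ and $1/\gamma\le|m|$. By Lemma~\ref{lem:local} and submultiplicativity,
\begin{align*}
|T_{z,m}(x)|\le B\,(1+|m|)^2\prod_{i=1}^d\big\|\,\beta(w_i/\gamma-z_i)\,\psi(\lambda w_i)\,\big\|_*.
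\end{align*}
By \eqref{eq:psi} and \eqref{eq:onedim}, each factor in the product is at most $C|m|^4$.

One factor is much smaller. Choose $i$ with $|z_i|$ maximal. On the support of that factor, $|w_i|\ge s_z/d-\gamma\ge s_z/(2d)$. Hence $|\lambda w_i|\ge\pi|m|/(16d)\ge|m|/(6d)$. By \eqref{eq:psi}, the bound for this factor improves by
\begin{align*}
\Big(\frac{6qd}{\delta|m|}\Big)^{q-4}\le\Big(\frac{D}{2|m|}\Big)^{q-4}.
\end{align*}
We may assume that $q\ge4d+8$. Using $\sum_{m>D}(D/m)^2\le D$, we obtain
\begin{align*}
\sum_{|m|>D}|T_{z,m}(x)|\le B\sum_{|m|>D}(C|m|)^{4d+2}\Big(\frac D{2|m|}\Big)^{q-4}\le B\,(CD)^{4d+3}\,2^{-q}.
\end{align*}
Multiply by the bound $16/r$ on the coefficients, and sum over the at most $n2^d$ relevant indices. The total error is at most
\begin{align*}
(nd/\delta)^{C}\,(Cqd/\delta)^{4d+3}\,2^{-q},
\end{align*}
where the constants do not depend on $q$. We have $(4d+3)\log q\le q/10+Cd\log(2d)$. So the error is at most $\zeta$ once $q$ is a sufficiently large absolute multiple of $d\log(d/\delta)+\log(n/\zeta)$. Translating back by $p_0$ and adding $\ell_0$ proves Theorem~\ref{thm:structure}. \qed

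\section{Very High Accuracy}\label{app:exact}

The following is the finite-difference construction of \citet{lin2017}; see also \citet[Appendix~B]{shapira2023}. We include the proof in order to track the size of the weights.

\begin{theorem}\label{thm:exact}
Let $\sigma$ be smooth step-like and $\eta\in(0,1/2]$. Then $p_d$ is $\eta$-approximated by a shallow network of width $2^{d+1}$ with weights at most $\exp(\OO(d^3+d\log(1/\eta)))$.
\end{theorem}

\begin{proof}
We first find a point where $S^{(d)}$ is not too small. Fix $u_0\ge1$ with $S(u_0)-S(-u_0)\ge0.7$. Put $b=1+\sup|S|$ and $T=5u_0bd^2$. Suppose that $|S^{(d)}|\le T^{-d}/10$ on $[-T,T]$. Then the Taylor polynomial of $S$ at $0$ of degree $d-1$ is within $0.1$ of $S$ on this interval. It is therefore bounded by $b$ there, and it increases by at least $1/2$ between $-u_0$ and $u_0$. But Markov's inequality for polynomials bounds this increase by $2u_0bd^2/T<1/2$. So $|S^{(d)}(t_0)|>T^{-d}/10$ for some $t_0\in[-T,T]$.

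For every $\tau>0$,
\begin{align*}
\sum_{v\in\{0,1\}^d}(-1)^{d-\|v\|_1}S(t_0+\tau\,v\cdot x)=\tau^d\,p_d(x)\int_{[0,1]^d}S^{(d)}(t_0+\tau\,u\cdot x)\,du.
\end{align*}
The constant terms of $S$ cancel, so the left side is a network of width $2^{d+1}$. Divide by $\tau^dS^{(d)}(t_0)$. The result differs from $p_d$ on $K$ by at most $\tau d\sup|S^{(d+1)}|/|S^{(d)}(t_0)|$. This is at most $\eta$ for $\tau=\eta\exp(-Cd^2)$.
\end{proof}

At high enough accuracy, this construction is nearly optimal with no assumption on the weights or on the continuous activation. By \eqref{eq:eta}, the next theorem covers all $k\ge2\sqrt2$ and $\varepsilon\le1$.

\begin{theorem}
Let $d\ge2$. A ridge sum $f$ with $\|f-p_d\|\le8^{-d/2}$ has width at least $\frac1{13}\binom d{\lfloor d/2\rfloor}$.
\end{theorem}

\begin{proof}
On $[-1,1]$, let $d\mu_0=(1-|t|)\,dt$ and $d\mu_1=\operatorname{sign}(t)\,dt$. Let $\mu_2$ have masses $1,-2,1$ at the points $-1,0,1$. Then $\mu_j$ has total variation $2^j$, and $\int\varphi\,d\mu_j=\int\varphi^{(j)}\,d\mu_0$ for smooth $\varphi$.

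For sets $I,I'\subset\{1,\dots,d\}$ of size $\lfloor d/2\rfloor$, put $\alpha_i=1+\mathbf 1_I(i)-\mathbf 1_{I'}(i)$. Note that $\sum_i\alpha_i=d$. For a continuous function $g$ on $K$, define
\begin{align*}
M(g)_{I,I'}=\int_Kg\,d(\mu_{\alpha_1}\times\dots\times\mu_{\alpha_d}).
\end{align*}
Each entry is at most $2^d\|g\|$ in absolute value. If $g$ is smooth, the entry equals $\int\partial^\alpha g\,d\mu_0^{\otimes d}$. Hence $M(p_d)$ is the identity matrix.

If $g=\varphi(w\cdot x)$ with $\varphi$ smooth, the entry equals
\begin{align*}
\prod_{i\in I}w_i\prod_{i\notin I'}w_i\int\varphi^{(d)}(w\cdot x)\,d\mu_0^{\otimes d},
\end{align*}
so $M(g)$ has rank at most one. By uniform approximation the same holds for continuous $\varphi$. The rank of $M(f)$ is therefore at most the width of $f$. Apply Lemma~\ref{lem:rank} with $\theta=2^d8^{-d/2}=2^{-d/2}$.
\end{proof}

\end{document}
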